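# When Does One More Measurement Make a New Target Learnable? Saturation and a Halving Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $J$ noisy measurements of a latent type, the linear targets that can be estimated at the parametric rate form a Hilbert space. Argañaraz and Escanciano showed that under Gaussian noise this space grows with $J$ but never reaches the latent CDF. We study how replication acts under other measurement processes. For conditionally iid measurements, no finite number of replicates can halve the smoothness required of a target. This is the only restriction: Sobolev orders $\beta_1>1/2,\beta_2,\ldots$ occur if and only if they are nonincreasing and exceed $\beta_1/2$. In particular, the CDF can first become learnable at any prescribed $J$. For additive errors from any bounded normal scale mixture, we give a necessary and sufficient condition for one more measurement to add a target. It always does under logistic and Student noise, never under Laplace noise, and under symmetric stable noise exactly when the index is at least one. When the noise scale is drawn once per unit, each measurement removes half a derivative until the required smoothness is halved.

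## 1. Introduction

Short panels, repeated tests and replicated assays provide several noisy readings of one latent type $\alpha$. Argañaraz and Escanciano (2026), henceforth AE, identify the space $\mathcal H_J$ of functions $r$ for which $J$ readings carry first-order information about $\mathbb E[r(\alpha)]$. Under Gaussian noise with standard deviation $\theta$, they find that a CDF smoothed at bandwidth $h$ enters this space once $h>\theta/\sqrt J$. Unsmoothed CDFs and threshold gains never enter.

This finding raises three separate questions. By how much can replication enlarge the informative space? For which noise laws does it enlarge the space at all? Can it ever bring in the nonsmooth targets?

The Gaussian case is a poor guide to the answers. The likelihood of $J$ measurements is a product of one-measurement likelihoods, so new targets have only two sources. Multiplication may lead out of the original function space, or some combinations of readings may be much rarer within a unit than across units. The paper makes three contributions.

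First, we prove a halving law for arbitrary conditionally iid measurements and show that it is sharp. If one measurement requires $\beta>1/2$ derivatives of the target, no finite number makes $\beta/2$ derivatives sufficient. Every nonincreasing sequence of requirements above $\beta/2$ is realized by some measurement process. Replication can therefore be useless for a long stretch and then make the CDF learnable.

Second, we answer the title question for additive errors from any normal scale mixture with bounded density. One more measurement adds nothing exactly when two conditions on the error's characteristic function hold: its logarithmic integral converges, and the next convolution power of its square is dominated by the current one. With Cauchy noise, $J$ measurements make exactly the first $J-1$ moments of $\alpha$ learnable. With heavier-tailed stable noise, one measurement delivers all of them.

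Third, we treat Gaussian measurements whose unobserved scale varies across units. Here replication lowers the required smoothness by half a derivative at a time. With Laplace marginal errors, a threshold gain is learnable if and only if $J\ge3$. With independent Laplace errors it never is.

### 1.1. Relation to the literature

The range condition for regular estimation is due to van der Vaart (1991), and Escanciano (2023) derives smoothness restrictions from it. The kernel representation of $\mathcal H_J$ and the Gaussian frontier are AE's. Parametric-rate thresholds for a single measurement appear in Dattner, Goldenshluger and Juditsky (2011), Söhl and Trabs (2012) and Scricciolo (2019). Our statements for $J=1$ are of that known kind. The contribution is the dependence on $J$.

In deconvolution, replicates usually serve to learn an unknown error law (Li and Vuong, 1998; Delaigle, Hall and Meister, 2008; Capitao-Miniconi, Gassiat and Lehéricy, 2024) or to handle unknown unit variances (McIntyre and Stefanski, 2011). We take the measurement law as known and ask what replicates add beyond it. The number of replicates needed to identify a finite mixture is studied by Vandermeulen and Scott (2019) and Wei and Nguyen (2022). For binary measurements, $\mathcal H_J$ consists of the polynomials of degree at most $J$; see Lee and Kennedy (2026) for rates.

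The analytic tools are classical: kernel domination (Aronszajn, 1950), the logarithmic integral (Levinson, 1940) and Ehrenpreis cutoff functions. The condition $m*m\le Cm$ is familiar from heavy-tail theory (Klüppelberg, 1990) and from Hilbert spaces closed under multiplication (Das and Giannakis, 2023).

### 1.2. Roadmap

Section 2 gives the general theory. Sections 3 and 4 treat independent errors and unit-specific scales. Section 5 concludes. All proofs are in the Appendix.

## 2. How Much Can Replication Add?

### 2.1. Setting

The type $\alpha$ has law $\eta_0$ on $\mathcal A=[-R,R]$, with a density bounded above and away from zero. The law of the measurements given $\alpha$ is known. Let $\mathbb P_J$ be the law of $(Y_1,\ldots,Y_J)$, and define
$$
S_J^*g(\alpha)=\mathbb E[g(Y_1,\ldots,Y_J)\mid\alpha],\qquad 
\mathcal H_J=S_J^*\big(L_2(\mathbb P_J)\big).
$$
Functions equal almost everywhere are identified. The norm of $r\in\mathcal H_J$ is the smallest $\|g\|_{L_2(\mathbb P_J)}$ with $S_J^*g=r$.

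**Definition 1.** The target $\psi=\mathbb E[r(\alpha)]$ is *learnable with $J$ measurements* if $r\in\mathcal H_J$.

If $r=S_J^*g$, then $g-\psi$ is a valid moment that involves no nuisance parameter. The sample mean of $g$ is then unbiased with finite variance. If $r\notin\mathcal H_J$, no regular estimator exists (van der Vaart, 1991). A measurement can always be ignored, so $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$.

**Notation.** Write $\hat\rho(t)=\int e^{-itx}\rho(x)\,dx$ and $\langle t\rangle=(1+t^2)^{1/2}$. For $s\ge0$, the Sobolev space $W^s$ consists of the restrictions to $\mathcal A$ of functions with $\int|\hat\rho|^2\langle t\rangle^{2s}dt<\infty$. Positive constants $c,C$ may change from line to line.

For an interior threshold $a$, the *CDF* has representer $\mathbf 1\{\alpha\le a\}$, which lies in $W^s$ iff $s<1/2$. The *threshold gain* has representer $(a-\alpha)_+$, which lies in $W^s$ iff $s<3/2$.

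### 2.2. Overview of the results

**Table 1. What an additional measurement does**

| Measurement process | Effect on $\mathcal H_J$ | Result |
|---|---|---|
| Conditionally iid, $\mathcal H_1=W^\beta$, $\beta>1/2$ | Any nonincreasing orders above $\beta/2$ can occur | Theorems 1–2 |
| Gaussian, logistic, Student, or stable errors of index $\ge1$ | Always adds targets | Corollary 5 |
| Laplace errors, or stable errors of index $<1$ | Never adds a target | Corollary 5 |
| Gaussian errors with a unit-specific scale | Removes half a derivative, down to $\beta/2$ | Theorem 8 |

### 2.3. The halving law

**Assumption 1 (Conditionally iid measurements).** Given $\alpha$, the $Y_j$ are iid on a standard Borel space, with a jointly measurable density $p(y\mid\alpha)$ relative to a $\sigma$-finite measure.

**Theorem 1 (Halving law).** *Under Assumption 1, let $\mathcal H_1\subseteq W^\beta$ with $\beta>1/2$. If $W^\gamma\subseteq\mathcal H_J$ for some $J$, then $\gamma>\beta/2$.*

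The restriction $\beta>1/2$ is the condition for $W^\beta$ to be a reproducing kernel Hilbert space (RKHS). The next result shows that nothing else constrains the sequence of orders.

**Theorem 2 (All attainable orders).** *Let $\beta_1>1/2$. There is a density $p(y\mid\alpha)$ satisfying Assumption 1 with $\mathcal H_J=W^{\beta_J}$ for every $J\ge1$ if and only if*
$$
\beta_1\ge\beta_2\ge\cdots\qquad\text{and}\qquad\beta_J>\beta_1/2\ \text{ for every }J .
$$

The construction hides a rare, precise reading of $\alpha$ beneath a smooth background. A suitable combination of $J-1$ further readings rules out the background and exposes the precise reading. Taking $\beta_J=3/4$ for $J<J^*$ and $\beta_J=2/5$ afterwards gives the following.

**Corollary 3.** *For every $J^*\ge2$, there is a conditionally iid measurement process under which the CDF at each interior point is learnable if and only if $J\ge J^*$.*

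This is consistent with AE's exclusion of discontinuous targets. Their argument assumes that the likelihood ratio is $L_2$-continuous in $\alpha$, and that property need not survive replication.

## 3. Independent Additive Errors: An Exact Criterion

### 3.1. Setup

**Assumption 2 (Normal scale mixture).** $Y_j=\alpha+\sigma_ju_j$, where the $u_j$ are standard normal, the $\sigma_j>0$ have a common law with $\mathbb E[1/\sigma_j]<\infty$, and $\alpha$ and all these variables are independent.

The moment condition says that the error density $f$ is bounded. The class includes the Gaussian, Laplace, logistic, Student and symmetric stable laws (Andrews and Mallows, 1974; West, 1987). Define
$$
\omega(t)=-\log\hat f(t),\qquad
\mathcal L=\int_1^\infty\frac{\omega(t)}{t^2}\,dt,\qquad
m_J=(\hat f^{\,2})^{*J},
$$
where $*J$ denotes $J$-fold convolution.

### 3.2. When the informative space stops growing

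**Theorem 4 (Saturation criterion).** *Let Assumption 2 hold.*

*(i) If $\mathcal L=\infty$, then $\mathcal H_J\subsetneq\mathcal H_{J+1}$ for every $J$.*

*(ii) If $\mathcal L<\infty$, then $\mathcal H_1$ contains every real entire function, and*
$$
\mathcal H_J=\Big\{\rho|_{\mathcal A}:\int|\hat\rho(t)|^2/m_J(t)\,dt<\infty\Big\}.
$$

*(iii) $\mathcal H_{J+1}=\mathcal H_J$ if and only if $\mathcal L<\infty$ and $m_{J+1}/m_J$ is bounded. In that case $\mathcal H_{J'}=\mathcal H_J$ for all $J'\ge J$.*

The criterion depends on neither $\eta_0$ nor $R$, and it imposes no further regularity on the decay of $\hat f$. Remark 1 in Appendix C shows that its second condition is not redundant. In contrast to Theorem 2, one measurement that adds nothing implies that all later ones add nothing.

When $\mathcal L<\infty$, AE's smoothed CDF is learnable at every bandwidth from one measurement, so their frontier disappears.

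**Corollary 5 (Standard noise laws).**

*(i) Under Gaussian, logistic or Student noise, or symmetric stable noise of index at least one, every additional measurement makes a new target learnable.*

*(ii) Under symmetric stable noise of index below one, $\mathcal H_J=\mathcal H_1$ for all $J$.*

*(iii) If $\hat f(t)=\langle t\rangle^{-\beta}$ with $\beta>1$, then $\mathcal H_J=W^\beta$ for all $J$. Laplace noise is the case $\beta=2$.*

### 3.3. Moments and threshold gains

The targets added in Theorem 4(i) can be familiar ones.

**Proposition 6 (Student noise).** *With $\nu>0$ degrees of freedom and an integer $k\ge1$, the moment $\mathbb E[\alpha^k]$ is learnable with $J$ measurements if and only if $2k+1<J(\nu+1)$.*

The threshold gain is never among the targets added by replication.

**Proposition 7 (Threshold gains).** *Under Assumption 2, for every $J$, the threshold gain is learnable if and only if $\int_1^\infty t^{-4}\hat f(t)^{-2}dt<\infty$.*

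## 4. Unit-Specific Noise Scales

Now draw the scale once per unit. The marginal error law is again a normal scale mixture, but Assumption 1 no longer holds.

**Assumption 3.** $Y_j=\alpha+\sigma u_j$, where $\alpha$, the unobserved $\sigma>0$ and the standard normal $u_j$ are independent. For some $\beta>0$, $cs^\beta\le\mathbb P(\sigma\le s)\le Cs^\beta$ for $0<s\le1$.

**Theorem 8 (Half a derivative per measurement).** *Under Assumption 3, if $J-1\ne\beta$, then*
$$
\mathcal H_J=W^{\beta_J},\qquad\beta_J=\max\Big\{\beta-\frac{J-1}2,\ \frac\beta2\Big\}.
$$
*If $J-1=\beta$, then $W^s\subseteq\mathcal H_J\subseteq W^{\beta/2}$ for every $s>\beta/2$.*

The moment function in the proof is explicit. At frequency $t$, it uses only units whose readings agree to within about $1/|t|$. The common scale allows the order $\beta/2$ to be reached exactly, which Theorem 1 excludes for conditionally iid measurements.

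**Corollary 9.** *Under Assumption 3, the threshold gain is learnable iff $\beta<3$ and $J>2\beta-2$. The CDF is learnable iff $\beta<1/2$, or $\beta<1$ and $J\ge2$.*

If $\sigma^2$ is exponential, each error is Laplace and $\beta=2$. Then $\mathcal H_1=W^2$, $\mathcal H_2=W^{3/2}$, and $\mathcal H_J=W^1$ for $J\ge4$. The threshold gain enters at $J=3$.

## 5. Concluding Remarks

Whether replication changes what can be learned depends on the measurement process. Under independent Laplace errors it can improve only precision. Under a common scale with the same marginal errors, it makes a policy target learnable.

Our results take the measurement law as known. The impossibility statements remain true when it is unknown. The positive statements then need an orthogonalization step such as AE's. The processes built for Theorem 2 are nonadditive, and we do not know which sequences of orders independent additive errors can realize.

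## Appendix: Proofs

### A. Preliminaries

Write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel on $\mathcal A$. We use four standard facts.

**(F1) Kernels** (Aronszajn, 1950).

- The RKHS of $K$ is contained in that of $K'$ iff $K\preceq CK'$ for some $C$.
- A function $F$ with RKHS norm at most $M$ satisfies $F\otimes F\preceq M^2K$.
- Inequalities between positive semidefinite kernels can be multiplied pointwise.
- The kernel $\langle k_\alpha,k_{\alpha'}\rangle$ has RKHS $\{\alpha\mapsto\langle g,k_\alpha\rangle\}$.
- For positive, bounded, integrable $m$, the kernel $\int e^{it(\alpha-\alpha')}m(t)\,dt$ has RKHS $\{\rho|_{\mathcal A}:\int|\hat\rho|^2/m<\infty\}$.

**(F2) Interpolation** (Bergh and Löfström, 1976). Let $0<\gamma<k$. If $\|r_l\|_{W^i}\le2^{(i-\gamma)l}a_l$ for $i\in\{0,k\}$ and $l\ge0$, then $\|\sum_lr_l\|^2_{W^\gamma}\le C\sum_la_l^2$.

**(F3) Logarithmic integral** (Levinson, 1940; Koosis, 1988). Let $\omega\ge0$ be nondecreasing on $[0,\infty)$, and consider integrable $F$ with $|\hat F(t)|\le Ce^{-\omega(|t|)}$. If $\int_1^\infty\omega(t)t^{-2}dt=\infty$, any such $F$ that vanishes on an interval is zero. If the integral is finite, every interval supports a nonzero continuous $F$ of this kind.

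**(F4) Convolution powers.** If $e\ge0$ is even, integrable and nonincreasing on $[0,\infty)$, then so is $e^{*J}$. Moreover, $e^{*J}(t)\le J\|e\|_1^{J-1}e(t/J)$, because one of $J$ numbers summing to $t$ has modulus at least $|t|/J$.

### B. Proofs for Section 2

**Proof of Theorem 1.** By the closed graph theorem, $S_1^*:L_2(\mathbb P_1)\to W^\beta$ is bounded. Since $\beta>1/2$, there are $k_\alpha\in L_2(\mathbb P_1)$ such that $\langle g,k_\alpha\rangle$ is the continuous version of $S_1^*g$. Testing on a countable generating algebra shows that, for almost every $\alpha$, $k_\alpha$ is the conditional density of $Y_1$ relative to $\mathbb P_1$.

Let $K_1(\alpha,\alpha')=\langle k_\alpha,k_{\alpha'}\rangle$, and let $\kappa_\beta$ be the kernel with spectral density $\langle t\rangle^{-2\beta}$. By (F1), $K_1\preceq C\kappa_\beta$. By (F1) and (F4),
$$
K_1^J\preceq C\kappa_\beta^J\preceq C\kappa_\beta .
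$$

Fix a nonzero real $\chi\in C_c^\infty(-R,R)$. Put $\mathbb Q=\mathbb P_1^{\otimes J}$ and, for $t\ge1$,
$$
\pi(y)=\int\prod_jk_\alpha(y_j)\,d\eta_0(\alpha),\qquad
h_t(y)=\int\prod_jk_\alpha(y_j)\,\chi(\alpha)e^{it\alpha}d\alpha .
$$
Then $\pi=d\mathbb P_J/d\mathbb Q$ and $|h_t|\le C\pi$. The kernel inequality gives
$$
\int|h_t|^2d\mathbb Q\le C\int|\hat\chi(u-t)|^2\langle u\rangle^{-2\beta}du\le Ct^{-2\beta}.
$$
Split according to whether $\pi\ge\epsilon$. On $\{0<\pi<\epsilon\}$, use $|h_t|^2/\pi\le C|h_t|$ and Cauchy–Schwarz. This gives
$$
I_t:=\int_{\pi>0}\frac{|h_t|^2}{\pi}\,d\mathbb Q\le C\epsilon^{-1}t^{-2\beta}+Ct^{-\beta}\,\mathbb Q(0<\pi<\epsilon)^{1/2}.
$$
Letting $t\to\infty$ and then $\epsilon\to0$ shows that $I_t=o(t^{-\beta})$.

The inclusion $W^\gamma\subseteq\mathcal H_J$ is continuous by the closed graph theorem. Hence $\chi(\alpha)e^{-it\alpha}=S_J^*g_t(\alpha)$ for a complex-valued $g_t$ with $\|g_t\|_{L_2(\mathbb P_J)}\le Ct^\gamma$. Therefore
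$$
0<\int\chi^2=\int g_th_t\,d\mathbb Q\le Ct^\gamma I_t^{1/2}=o(t^{\gamma-\beta/2}),
$$
which forces $\gamma>\beta/2$. ∎

**Proof of Theorem 2.** Necessity follows from $\mathcal H_J\subseteq\mathcal H_{J+1}$ and Theorem 1. For sufficiency, fix an integer $k>\beta_1$.

*Step 1: auxiliary functions.* Let $b$ be an even probability density supported in $[-1,1]$, and put $b_l(x)=2^lb(2^lx)$. For $n\ge1$, let $q_n:\mathbb R\to[0,1]$ be 1-periodic and vanish exactly on $[0,1/n]+\mathbb Z$, so that $q_1=0$. Choose $b$ and each $q_n$ to be $2k$-th powers of smooth functions. Define the functions of *grade* $n$ by
$$
q_{n,a}(\alpha)=q_n\Big(N_n\alpha-\frac a{2n}\Big),\qquad a=0,\ldots,2n-1 .
$$
Choose $N_n$ inductively. There are finitely many products of at most $n-1$ functions of lower grade. Take $N_n$ so large that each of them, unless it vanishes on $\mathcal A$, is positive on a subinterval of $\mathcal A$ of length $1/N_n$. The empty product is included.

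Let $Q_{n,a}$ be the product of the $n-1$ functions $q_{n,a'}$ with $a'\ne a$ and $a'\equiv a\pmod2$. Two properties hold.

- **(P1)** $q_{n,a}Q_{n,a}=0$, and $Q_n:=\sum_aQ_{n,a}>0$ everywhere. The zero sets of each parity tile the line, and the interiors of all the zero sets cover it.
- **(P2)** A product of at most $J$ functions $q_{n,a}$ is not identically zero on $\mathcal A$, provided that its subproduct of grades at most $J$ is not. To see this, insert the grades $n>J$ in increasing order. At most $n-1$ factors have grade $n$, and their zero sets cannot cover a full period.

*Step 2: the measurement law.* For $l\ge0$, set
$$
\mu_{n,l}=4^{-(2\beta_n-\beta_1)l},\qquad w_{n,l}=4^{-(\beta_1-\beta_n)l}.
$$
Both are at most one, and
$$
\sum_l\mu_{n,l}<\infty,\qquad\mu_{n,l}w_{n,l}=4^{-\beta_nl},\qquad\mu_{n,l}w_{n,l}^2=4^{-\beta_1l}.\tag{B.1}
$$
Let $\mathcal X=[-R-1,R+1]$. A measurement has one of three forms:

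- a *key* $(n,a)$, with probability $c_nq_{n,a}(\alpha)$;
- a *signal* $(n,a,l,x)$ of *level* $l$, with density $c_n\mu_{n,l}\{q_{n,a}(\alpha)+w_{n,l}+w_{n,l}b_l(x-\alpha)\}$ in $x\in\mathcal X$;
- a *blank*, with the remaining probability $p_\emptyset(\alpha)$.

Take $c_n\in(0,1]$ small enough that $\|1-p_\emptyset\|_{C^k(\mathcal A)}\le1/2$, and that this remains true if the $c_n$ are decreased. Step 4 imposes one more upper bound on them.

*Step 3: $W^{\beta_J}\subseteq\mathcal H_J$.* Write $\gamma=\beta_J$. Given $r\in W^\gamma$, extend $r/Q_J$ to $\rho$ with $\int|\hat\rho|^2\langle t\rangle^{2\gamma}dt<\infty$. Because $\hat b(0)=1$,
$$
D(t):=\sum_l4^{-\gamma l}\,\hat b(2^{-l}t)^2\ge c\langle t\rangle^{-2\gamma}.
$$
Define $v_l$ by $\hat v_l(t)=4^{-\gamma l}\hat b(2^{-l}t)\hat\rho(t)/D(t)$. Then $\sum_lb_l*v_l=\rho$ and $\sum_l4^{\gamma l}\|v_l\|_2^2<\infty$.

Consider the outcome in which $Y_1=(J,a,l,x)$ and $Y_2,\ldots,Y_J$ are the keys appearing in $Q_{J,a}$, in increasing order. By (P1) and (B.1), its likelihood is
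$$
c_J^J\,4^{-\gamma l}\{1+b_l(x-\alpha)\}\,Q_{J,a}(\alpha).
$$
Its marginal density is therefore at most $C4^{-\gamma l}$. Let $g=c_J^{-J}4^{\gamma l}v_l(x)$ on these outcomes and $g=0$ elsewhere. Then $g\in L_2(\mathbb P_J)$ and
$$
S_J^*g=r+Q_J\sum_l\int_{\mathcal X}v_l .
$$
Each $Q_{J,a}$ is proportional to the conditional probability of an event, so $Q_J\in\mathcal H_J$. Hence $r\in\mathcal H_J$.

*Step 4: $\mathcal H_J\subseteq W^\gamma$.* It suffices to show $\|S_J^*g\|_{W^\gamma}\le C\|g\|_{L_2(\mathbb P_J)}$ for bounded $g$.

A *label* $\lambda$ records the $J$ measurements except for the coordinates $x=(x_j)$ of the signals. The all-blank label contributes a multiple of one $C^k$ function and can be ignored. Until the final summation, constants depend on $J$ and on the top grade in $\lambda$, but not on the levels or on $(c_n)$. Abbreviate $\mu_j=\mu_{n_j,l_j}$ and $w_j=w_{n_j,l_j}$.

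Expanding the likelihood of $(\lambda,x)$ gives at most $3^J$ nonnegative terms $M\,L(x,\alpha)$, where
$$
L(x,\alpha)=U(\alpha)\prod_{j\in S}b_{l_j}(x_j-\alpha),\qquad
M=\prod_{j\text{ not blank}}c_{n_j}\prod_{j\text{ signal}}\mu_j\prod_{j\in S'}w_j .
$$
Here $S\subseteq S'$ are sets of signals, and $U$ is a product of functions $q_{n,a}$ and $p_\emptyset$. Discard terms with $U=0$ on $\mathcal A$. Let $j_0\in S$ have the largest level, and call $l=l_{j_0}$ the level of the term. If $S$ is empty, put $l=0$. Let $\ell(x)=\int_{\mathcal A}L(x,\alpha)\,d\alpha$.

All factors of $L$ are $2k$-th powers of $C^k$ functions. Hence, for $i\le k$,
$$
|\partial_\alpha^iL|^2\le C4^{il}\,L\prod_{j\in S}2^{l_j}\mathbf 1\{|x_j-\alpha|\le2^{-l_j}\}.
$$
By Cauchy–Schwarz, the term's contribution $r_*=M\int g(\lambda,x)L(x,\cdot)\,dx$ satisfies
$$
\|r_*\|_{W^i}^2\le C4^{il}M^2\int g(\lambda,x)^2\,\ell(x)\,dx.\tag{B.2}
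$$

We bound the marginal density $p_J(\lambda,x)$ from below in two ways. The term itself gives $p_J\ge cM\ell$.

For the second bound, call $j$ *late* if $n_j>J$. Form another term of the same expansion by choosing $q_{n_j,a_j}$ at every late $j\in S'$ and the constant $w_j$ at every other $j\in S'$. By (P2), this term is not identically zero. Therefore
$$
p_J\ge cM\prod_{j\in S,\text{ late}}w_j^{-1}.
$$
Also $\ell\le C\prod_{j\in S\setminus\{j_0\}}2^{l_j}$. Substituting these bounds in (B.2) gives
$$
\|r_*\|_{W^i}^2\le4^{il}\,\Theta\,\|g\mathbf 1_\lambda\|^2_{L_2(\mathbb P_J)},\tag{B.3}
$$
where
$$
\Theta=CM\min\{1,X\},\qquad
X=\prod_{j\in S,\text{ late}}w_j\prod_{j\in S\setminus\{j_0\}}2^{l_j}.
$$

We now sum $\Theta$ over the levels other than $l_{j_0}$.

If $S$ is empty or $j_0$ is not late, use $\Theta\le CM$. By (B.1), the index $j_0$, if present, contributes at most $4^{-\gamma l}$. Every other signal contributes at most the summable factor $\mu_j$.

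If $j_0$ is late, use $\Theta\le CMX^\vartheta$ with $\vartheta=2\gamma/\beta_1-1\in(0,1]$. Note that $\vartheta<2\gamma$. This is immediate if $\beta_1\ge1$, and otherwise follows from $2\gamma(1/\beta_1-1)\le2(1-\beta_1)<1$. By (B.1),
$$
\mu_jw_j^{1+\vartheta}\le(\mu_jw_j^2)^{(1+\vartheta)/2}=4^{-\gamma l_j}.
$$
Thus $j_0$ contributes at most $4^{-\gamma l}$. Every other $j\in S$, late or not, contributes at most the summable factor $2^{-(2\gamma-\vartheta)l_j}$. Signals outside $S$ contribute at most $\mu_j$.

It follows that the sum of $\Theta$ over terms of level $l$ and top grade $n$ is at most $C(J,n)\,c_n4^{-\gamma l}$. Require
$$
c_n\le2^{-n}\big/\max_{J\le n}C(J,n).
$$
Then, for each fixed $J$, the sum of $\Theta$ over all terms of level $l$ is at most $C4^{-\gamma l}$.

Let $r_l$ be the sum of the contributions of these terms, and let $a_l^2$ be the sum of $\|g\mathbf 1_\lambda\|^2$ over them. By (B.3) and Cauchy–Schwarz, $\|r_l\|_{W^i}\le C2^{(i-\gamma)l}a_l$. Since $\sum_la_l^2\le3^J\|g\|^2$, (F2) completes the proof. ∎

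### C. Proofs for Section 3

Put $f_R(y)=f(|y|+R)$. The density $f$ is even and decreasing on $[0,\infty)$, so the density $p_J$ of $\mathbb P_J$ satisfies
$$
\prod_jf_R(y_j)\le p_J(y)\le f(0)^J.\tag{C.1}
$$
For real $z,z'$, define
$$
K_J(z,z')=\int\frac{\prod_jf(y_j-z)f(y_j-z')}{p_J(y)}\,dy,\qquad
K^\sharp(z,z')=\int\frac{f(y-z)f(y-z')}{f_R(y)}\,dy,
$$
and $\kappa(z,z')=(f*f)(z-z')$. On $\mathcal A$, $K_J$ is AE's kernel, and its RKHS is $\mathcal H_J$. The kernel $\kappa^J$ has spectral density $(2\pi)^{-J}m_J$.

**Lemma 10 (Elementary bounds).** *The function $\hat f$ is integrable, and $\omega(pt)\le p^2\omega(t)$ for $p\ge1$. Both $f(t)$ and $\hat f(t)$ are at least $ce^{-Ct^2}$. For $b\ge0$,*
$$
\int\frac{f((|y|-b)_+)^2}{f(|y|+b)}\,dy\le Ce^{Cb^2}.\tag{C.2}
$$
*In particular, $K^\sharp(z,z)\le Ce^{Cz^2}$.*

*Proof.* We have $\hat f(t)=\mathbb E[e^{-\sigma^2t^2/2}]$ and $\int\hat f=2\pi f(0)$. Jensen's inequality gives $\hat f(pt)\ge\hat f(t)^{p^2}$. The function $F=f/f(0)$ is also an average of functions $e^{-sy^2}$, so $F(py)\ge F(y)^{p^2}$. These inequalities give the Gaussian lower bounds.

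Put $x=|y|-b$. The region $x\le20(1+b)$ contributes at most $Ce^{Cb^2}$ to (C.2). Beyond it, $(1+2b/x)^2\le1+5b/x$, so the integrand is at most $f(0)F(x)^{1-5b/x}$. This is at most $e^{5b}f(x)$ if $F(x)\ge e^{-x}$, and at most $f(0)e^{-3x/4}$ otherwise. For the last claim, take $b=\max\{|z|,R\}$. ∎

By (C.1) and Lemma 10, each $g\in L_2(\mathbb P_J)$ defines a function on the whole line,
$$
r_g(z)=\int g(y)\prod_jf(y_j-z)\,dy,
$$
which extends $S_J^*g$.

**Lemma 11 (Unique continuation).** *The function $r_g$ is continuous. If $\mathcal L=\infty$ and $r_g$ equals a polynomial on an interval, then it equals that polynomial on $\mathbb R$.*

*Proof.* For $\Lambda>0$, let $v_y(z)=e^{-\Lambda z^2}f(y-z)$. Computing the Fourier transform of each Gaussian component gives
$$
|\hat v_y(t)|\le\mathbb E\left[\frac{1}{\sqrt{1+2\Lambda\sigma^2}}\exp\left(-\frac{\Lambda y^2+\sigma^2t^2/2}{1+2\Lambda\sigma^2}\right)\right],
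$$
with equality at $t=0$. Splitting according to whether $2\Lambda\sigma^2\le1$ yields
$$
|\hat v_y(t)|\le e^{-\Lambda y^2/2}\hat f(t/\sqrt2)+e^{-t^2/(8\Lambda)}\hat v_y(0)\le C\,G(y)\,\hat f(ct),
$$
where $G(y)=e^{-\Lambda y^2/2}+\hat v_y(0)$.

For large $\Lambda$, Lemma 10 and Minkowski's inequality give $\int G^2/f_R<\infty$. Hence $\int|g(y)|\prod_jG(y_j)\,dy<\infty$ by (C.1). Fourier inversion gives $|v_y|\le CG(y)$, so $r_g$ is continuous by dominated convergence.

By (F4), the integrable function $e^{-J\Lambda z^2}r_g(z)$ has Fourier transform bounded by $C\hat f(ct)$, for a smaller $c$. Such a bound also holds for $e^{-J\Lambda z^2}$ times any polynomial. Apply (F3) to the difference. ∎

If $\mathcal L<\infty$, then for every $N\ge1$ every interval supports a probability density $\chi$ with
$$
|\hat\chi|\le C\hat f^{\,N}.\tag{C.3}
$$
Indeed, (F3) provides $\chi_1$ with $|\hat\chi_1|\le C\hat f^{\,4N}$. Normalize $|\chi_1|^2$, and use (F4) together with $\hat f(t/2)^4\le\hat f(t)$.

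**Lemma 12 (Analytic targets).** *Let $\mathcal L<\infty$. If $F$ is holomorphic near the disc $|z|\le R+3$ and bounded there by $M$, then $F|_{\mathcal A}$ has norm at most $CM$ in the RKHS of $\kappa$.*

*Proof.* Convolve an indicator with a density satisfying (C.3). This gives $\chi$ equal to one on $\mathcal A$, supported in $[-R-1,R+1]$, with $|\hat\chi|\le C\hat f^{\,9}$.

Let $\chi_N$ be the indicator of $[-R-\frac32,R+\frac32]$ convolved with $N$ uniform densities on $[-\frac1{2N},\frac1{2N}]$. It equals one on the support of $\chi$. For $i\le N$, we have $|\chi_N^{(i)}|\le(2N)^i$, and Cauchy's estimate gives $|F^{(i)}|\le MN^i$ on the support of $\chi_N$. Hence
$$
|\widehat{\chi_NF}(u)|\le CM\min\{1,(3N/|u|)^N\}.
$$
For $|t|\ge12$, take $N=\lfloor|t|/12\rfloor$. Write $\chi F=\chi\cdot\chi_NF$ and split the resulting convolution at $|u|=|t|/2$:
$$
|\widehat{\chi F}(t)|\le CM\{2^{-N}+\hat f(t/2)^8\}\le CM\hat f(t)^2 .
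$$
The last step uses $\omega(t)/t\le\int_t^\infty\omega(s)s^{-2}ds\to0$. The final bound is trivial for $|t|<12$. Thus $\int|\widehat{\chi F}|^2/\hat f^{\,2}\le CM^2$. ∎

**Proof of Theorem 4.** *Part (i).* By Lemma 11, $S_J^*g\mapsto r_g(z)$ is a well-defined linear functional on $\mathcal H_J$ for each real $z$. Its squared norm is $K_J(z,z)$. It is the restriction of the corresponding functional on $\mathcal H_{J+1}$, because ignoring a measurement does not change $r_g$.

If $\mathcal H_J=\mathcal H_{J+1}$, the two norms are equivalent by the open mapping theorem. Then $K_{J+1}(z,z)/K_J(z,z)$ is bounded in $z$. However, $p_{J+1}(y,y')\le p_J(y)f((|y'|-R)_+)$, so as $z\to\infty$,
$$
\frac{K_{J+1}(z,z)}{K_J(z,z)}\ge\int\frac{f(y'-z)^2}{f((|y'|-R)_+)}\,dy'\ge\frac{2f(1)^2}{f(z-1-R)}\to\infty .
$$

*Part (ii).* By (C.1), $f(0)^{-J}\kappa^J\preceq K_J\preceq(K^\sharp)^J$. By (F1) and Lemma 12, it suffices to prove $K^\sharp\preceq C\kappa$.

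Put $b=2(R+3)$. The region $|y|\le b$ contributes a kernel dominated by $\kappa/f(b+R)$. For $|y|>b$ and complex $|z|\le R+3$, we have $\operatorname{Re}[(y-z)^2]\ge(|y|-b)^2>0$. The mixture representation then shows that $z\mapsto f(y-z)$ is holomorphic near this disc and bounded on it by $f(|y|-b)$. By Lemma 12 and (F1), the region $|y|>b$ contributes a kernel dominated by
$$
C\kappa\int_{|y|>b}\frac{f(|y|-b)^2}{f_R(y)}\,dy .
$$
The integral is finite by (C.2).

*Part (iii).* If $\mathcal L<\infty$ and $m_{J+1}\le Cm_J$, convolution gives $m_{J'}\le C^{J'-J}m_J$. Part (ii) then gives $\mathcal H_{J'}=\mathcal H_J$ for $J'\ge J$.

Conversely, suppose $\mathcal H_{J+1}=\mathcal H_J$. Then $\mathcal L<\infty$ by part (i), and $\kappa^{J+1}\preceq C\kappa^J$ by part (ii). We must pass from this inequality on $\mathcal A$ to a pointwise inequality between spectral densities.

Multiplying repeatedly by $\kappa$ gives $\kappa^n\preceq C^n\kappa^J$ for all $n\ge J$. Test this against $\chi(\alpha)e^{it\alpha}$, where $\chi$ is a probability density on $\mathcal A$. Since $|\hat\chi|^2\ge1/2$ near zero and $m_n$ is nonincreasing on $[0,\infty)$,
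$$
m_n(t)\le C_\chi\,(|\hat\chi|^2*m_n)(t)\le C_\chi C^n\,(|\hat\chi|^2*m_J)(t),\qquad t\ge1.\tag{C.4}
$$

First choose $|\hat\chi|\le C\hat f$. By (F4), the right side of (C.4) is at most $C^n\hat f(t/(J+1))^2$. For $u\ge1$, monotonicity gives
$$
n\,m_n(nu)\ge\int_{nu}^{n(u+1)}m_n\ge\Big(\int_u^{u+1}\hat f^{\,2}\Big)^n\ge\hat f(u+1)^{2n}.
$$
Take logarithms and use $\omega(pt)\le p^2\omega(t)$ and $\omega(u)\ge\omega(1)>0$. This gives $\omega(nu)\le Cn\,\omega(u)$ for $n\ge J$, and hence
$$
\omega(t)\le C\,(t/u)\,\omega(u),\qquad1\le u\le t.\tag{C.5}
$$

For $1\le u\le t$, Lemma 10 and (C.5) give
$$
\omega(t+u)\le(1+u/t)^2\omega(t)\le\omega(t)+C\omega(u).
$$
For $0\le t<u$, we have $\omega(t+u)\le4\omega(u)$. By monotonicity and evenness, $\omega(t)\le\omega(t-u)+C+C\omega(u)$ for all real $t,u$. Thus, for some $N$,
$$
m_1(t-u)\le C\hat f(u)^{-N}m_1(t).
$$
Convolution gives the same inequality for $m_J$.

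Now choose $\chi$ with $|\hat\chi|^2\le C\hat f^{\,N+1}$. Then $|\hat\chi|^2*m_J\le Cm_J$, and (C.4) with $n=J+1$ yields $m_{J+1}\le Cm_J$ for $|t|\ge1$. On $[-1,1]$, both functions are continuous and positive. ∎

**Remark 1 (The second condition is needed).** Let $\lambda_1=2$ and $\lambda_{k+1}=\lambda_k^3$. Let $\sigma$ take the value $e^{-\lambda_k}$ with probability proportional to $e^{-2\lambda_k}$. Assumption 2 holds. For $e^{\lambda_k}\le t\le e^{\lambda_{k+1}}$, we have $\omega(t)\le2\lambda_{k+1}+C\le2\log^3t+C$, so $\mathcal L<\infty$.

At $u=e^{\lambda_k}$ and $t=u\lambda_k^{3/2}$, however, $\omega(u)\le2\lambda_k+C$ and $\omega(t)\ge\lambda_k^3/2-C$. This violates (C.5), so every additional measurement adds a target.

**Proof of Corollary 5.** In case (i), $\omega(t)\ge ct$ for large $t$, so $\mathcal L=\infty$. In the other two cases $\mathcal L<\infty$, and it remains to check $m_2\le Cm_1$. In case (iii), where $\sigma^2$ is gamma distributed, this is (F4).

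In case (ii), $m_1(t)=e^{-c|t|^s}$ with $s<1$. For $0\le u\le t/2$, concavity gives $(t-u)^s+u^s\ge t^s+(2-2^s)u^s$. For $u<0\le t$, we have $m_1(t-u)\le m_1(t)$. Hence
$$
m_2(t)=2\int_{-\infty}^{t/2}m_1(u)m_1(t-u)\,du\le Cm_1(t).\qquad∎
$$

**Proof of Proposition 6.** Here $f(y)$ is comparable to $\langle y\rangle^{-\nu-1}$. Suppose $2k+1<J(\nu+1)$. For $i\le k$, let
$$
g_i(y)=y_1^i\,\mathbf 1\{\max_j|y_j-y_1|\le1\}.
$$
Then $\mathbb E[g_i^2]\le C\int\langle y\rangle^{2i-J(\nu+1)}dy<\infty$. The indicator depends only on the errors, so $S_J^*g_i$ is a polynomial of exact degree $i$. Thus $\alpha^k\in\mathcal H_J$.

Conversely, suppose $S_J^*g=\alpha^k$. By Lemma 11, $r_g(z)=z^k$ on $\mathbb R$. For $B\ge1$ and $z,z'\in[B,2B]$, splitting the integral at $|y|=4B$ gives
$$
K^\sharp(z,z')\le C+CB^{\nu+1}\kappa(z,z').
$$
The function $f*f$ is bounded and integrable. By (C.1), every $h\in L_2(\mathbb P_J)$ therefore satisfies
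$$
\Big|\frac1B\int_B^{2B}r_h\Big|^2\le\frac{\|h\|^2}{B^2}\iint_{[B,2B]^2}(K^\sharp)^J\le C\|h\|^2B^{J(\nu+1)-1}.
$$
Write $g$ as a bounded function plus an $h$ of arbitrarily small norm. The bounded part has a bounded extension. Hence $B^{2k}=o(B^{J(\nu+1)-1})$, which gives $2k+1<J(\nu+1)$. ∎

**Proof of Proposition 7.** The function $r=(a-\alpha)_+$ has a compactly supported extension $\rho$ from $\mathcal A$ with $|\hat\rho|\le C\langle t\rangle^{-2}$. If the stated integral is finite, then $\hat g=\hat\rho/\hat f$ defines $g\in L_2(\mathbb R)\subseteq L_2(\mathbb P_1)$ with $S_1^*g=r$.

Conversely, let $r\in\mathcal H_J$. It vanishes on an interval without vanishing on $\mathcal A$, so $\mathcal L<\infty$ by Lemma 11. By Theorem 4(ii), $r$ has an extension $\rho$ with $\int|\hat\rho|^2/m_J<\infty$.

Take $\chi\in C_c^\infty(-R,R)$ equal to one near $a$. Then $t^2|\widehat{\chi\rho}(t)|\to1$. For large $T$, Young's inequality and the rapid decay of $\hat\chi$ give
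$$
cT^{-3/2}\le\|\widehat{\chi\rho}\|_{L_2(|t|>2T)}\le C\|\hat\rho\|_{L_2(|t|>T)}+O(T^{-2}).
$$
Thus $\int_{|t|>T}|\hat\rho|^2\ge c\int_T^\infty t^{-4}dt$ for large $T$. Integrating against the positive measure $d(1/m_J)(T)$ gives $\int_1^\infty t^{-4}/m_J(t)\,dt<\infty$. Finally, $m_J(t)\le C\hat f(t/J)^2$ by (F4). ∎

### D. Proofs for Section 4

**Proof of Theorem 8.** Put $d=J-1$. Replace $Y$ by its mean $X=\alpha+\sigma\bar u$ and a vector $V\in\mathbb R^d$ of orthonormal contrasts. Given $\sigma$, $V\sim N(0,\sigma^2I_d)$. The variable $\bar u\sim N(0,1/J)$ is independent of $(\alpha,\sigma,V)$. When $d=0$, set $|V|=0$ and omit integrals over $\mathbb R^d$.

*Sobolev targets are learnable.* Assumption 3 gives
$$
D(t):=\mathbb E\big[e^{-\sigma^2t^2/(2J)}\mathbf 1\{|V|\le1/\langle t\rangle\}\big]\ge c\,\mathbb P(\sigma\le1/\langle t\rangle)\ge c\langle t\rangle^{-\beta}.
$$
For $\epsilon\le1$, it also gives
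$$
\mathbb P(|V|\le\epsilon)\le C\,\mathbb E\big[\min\{1,(\epsilon/\sigma)^d\}\big]\le C\epsilon^{\min(\beta,d)},
$$
with an additional factor $\log(e/\epsilon)$ if $d=\beta$.

Given $\rho$, define $g(x,v)$ by requiring its Fourier transform in $x$ to be
$$
\hat\rho(t)\,\mathbf 1\{|v|\le1/\langle t\rangle\}\big/D(t).
$$
The conditional density of $X$ given $V$ is bounded by the supremum of the density of $\alpha$. Plancherel's theorem therefore gives
$$
\mathbb E[g^2]\le C\,\mathbb E\|g(\cdot,V)\|_2^2\le C\int|\hat\rho(t)|^2\langle t\rangle^{2\beta}\,\mathbb P(|V|\le1/\langle t\rangle)\,dt .
$$
Since $2\beta-\min(\beta,d)=2\beta_J$, this is finite when $\rho$ has Sobolev order $\beta_J$. If $d=\beta$, it is finite for every order above $\beta/2$. The Fourier transform of $z\mapsto\mathbb E[g(z+\sigma\bar u,V)]$ is $\hat\rho$, so $S_J^*g=\rho$ on $\mathcal A$.

*The inclusion $\mathcal H_J\subseteq W^{\beta/2}$.* For this inclusion and the next, it suffices to prove a norm bound for bounded $g$. Let $E_0=\{\sigma>1/2\}$ and $E_l=\{2^{-l-1}<\sigma\le2^{-l}\}$ for $l\ge1$. Put $r_l=\mathbb E[g\mathbf 1_{E_l}\mid\alpha]$. Differentiating the Gaussian density gives
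$$
r_l^{(i)}(\alpha)=\mathbb E\big[g\,\mathbf 1_{E_l}\,(\sqrt J/\sigma)^i\,\mathrm{He}_i(\sqrt J\bar u)\bigm|\alpha\big],\tag{D.1}
$$
where $\mathrm{He}_i$ is the $i$th Hermite polynomial. Since $\mathbb P(E_l)\le C2^{-\beta l}$, Cauchy–Schwarz yields
$$
\|r_l\|_{W^i}\le C2^{(i-\beta/2)l}\,\mathbb E[g^2\mathbf 1_{E_l}]^{1/2}.
$$
Now apply (F2).

*The inclusion $\mathcal H_J\subseteq W^{\beta-d/2}$ for $d<\beta$.* Write $g=g_1+g_2$, where $g_1=g\mathbf 1\{|Y|\le R\sqrt J+1\}$. On the support of $g_2$, we have $1/\sigma<|u|$, where $u=(u_1,\ldots,u_J)$. Formula (D.1) without the indicator then gives $\|S_J^*g_2\|_{W^i}\le C\|g\|$ for every integer $i$.

The marginal density of $Y$ is bounded below on compact sets, so $\|g_1\|_{L_2(\mathbb R^J)}\le C\|g\|$. Let $\hat g_1$ be the Fourier transform of $g_1$ in $(x,v)$, and let $\rho(z)=\mathbb E[g_1(z+\sigma\bar u,V)]$. Then
$$
\hat\rho(t)=(2\pi)^{-d}\int_{\mathbb R^d}\hat g_1(t,\xi)\,\mathbb E\big[e^{-\sigma^2(t^2/J+|\xi|^2)/2}\big]\,d\xi .
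$$
By Assumption 3, the expectation is at most $C(1+t^2+|\xi|^2)^{-\beta/2}$. Cauchy–Schwarz gives
$$
|\hat\rho(t)|^2\le C\langle t\rangle^{d-2\beta}\int|\hat g_1(t,\xi)|^2d\xi .
$$
Hence $\|S_J^*g_1\|_{W^{\beta-d/2}}\le C\|g\|$. ∎

Corollary 9 follows by comparing $\beta_J$ with $3/2$ and $1/2$. Both comparisons are strict, so the two inclusions for $J-1=\beta$ also decide that case.
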